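# Front-door Estimation Beyond Density Ratios: Minimax Rates for Many Parallel Mediators under Bounded Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Cavalcante, Izbicki and Stern estimate front-door effects by averaging outcomes with estimated density-ratio weights. We determine how far this approach can be improved when the outcome is bounded and the treatment has $d$ components, each with its own mediator and a bounded density ratio. We assume that the treatment law given the hidden confounder has bounded mean $\chi^2$-divergence from a product law. No smoothness, sparsity or additivity is imposed on the outcome.

Suppose that the components share a known mediator mechanism with maximal correlation $\rho>0$. Nonnegative, normalized, outcome-free weights then need exponentially many observations in the worst case, even if the true ratios are used. Weights obtained by analytic extrapolation need only polynomially many. Let $\kappa$ be the least positive integer with $(d/\kappa)^\kappa\ge n$. For large $d$ and $\kappa\le\log d$, the minimax error has order $\rho^\kappa/\sqrt\kappa$ for average effects and $\rho^\kappa$ for the whole response function in $L_2$. The latter is also the rate of a randomized experiment. We further find the order of the logarithm of the sample complexity as confounding grows.

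Finally, consider arbitrary treatments and mediators, with bounded outcomes. If the treatment has a density given the confounder, the response function is identified almost everywhere exactly when the treatment–mediator law charges every rectangle whose sides have positive probability. This can hold when the density ratios do not exist.

## 1 INTRODUCTION

### 1.1 RELATED WORK

When a hidden variable $Z$ confounds a treatment $X$ and an outcome $Y$, a mediator $W$ can still reveal the causal effect [Pearl, 1995].

**Definition 1.1.** In a *front-door model*, $(Z,X)$ has an arbitrary law, $W\mid X,Z\sim K(\cdot\mid X)$, and $Y\in[-1,1]$ is generated from $(Z,W)$ with mean $b_Z(W)$. All spaces are standard Borel, and $Z$ is not observed.

The response function is

$$\theta(x):=\mathbb E[Y\mid \mathrm{do}(X=x)]=\int g(w)\,K(dw\mid x),\qquad g(w):=\mathbb E[b_Z(w)].\tag{1}$$

If the ratio $\lambda(w,x',x)=f(w\mid x)/f(w\mid x')$ exists, then $\theta(x)=\mathbb E[Y\lambda(W,X,x)]$. Cavalcante et al. [2025] estimate $\lambda$ by conditional density estimation or by classification, and normalize the resulting weights. Their three estimators have the form

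$$\widehat\theta(x)=\sum_{i=1}^n p_i(x)Y^i,\qquad p_i\ge0,\quad \sum_i p_i=1,\tag{2}$$

where the $p_i$ depend only on the treatments, the mediators and independent randomness. They prove consistency when the weights converge, and recommend classification for high-dimensional mediators. The estimators of Fulcher et al. [2020] and Guo et al. [2023] also rely on positivity. Wu and Robeva [2026] weaken the graphical part of the criterion, and Hwang et al. [2024] study which positivity conditions identification formulas require.

Positivity becomes demanding in high dimension [D'Amour et al., 2021]. For treatments with many components, the usual remedy is to restrict the outcome. Swaminathan et al. [2017] assume additivity, Cortez-Rodriguez et al. [2023] assume low-order interactions, and Kramer et al. [2026] assume sparsity. None of these works allows hidden confounding. Information bounds on a hidden confounder have been used for partial identification [Jiang et al., 2023].

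The proofs below borrow several ideas.

- Our filter is the optimal recovery formula for bounded analytic functions [Osipenko, 1976]. Complex analysis plays a related role in population recovery [Polyanskiy et al., 2017].
- Without confounding, the rate $\rho^\kappa$ is what the low-degree algorithm of Linial et al. [1993] gives.
- The lowest-order case of our bias bound is analogous to the spectral bound for matrix completion of Heiman et al. [2014].
- The factor $\kappa^{-1/2}$ in the upper bound rests on a test function and a lemma of Szehr and Zarouf [2021]. The matching lower bound uses the tensor embedding of Krivine [1979].
- The identification argument is an instance of virtual continuity [Vershik et al., 2014].

### 1.2 NOVELTY

The weighting identity treats $\mathbb E[Y\mid X,W]$ as an arbitrary function. In a front-door model, however, $X$ enters this regression only through what it reveals about $Z$. We show that limiting this information changes what can be identified and estimated.

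1. If $X$ has a density given $Z$, positivity can be replaced by a strictly weaker condition on rectangles, which is necessary and sufficient (Theorem 3.1).
2. For parallel mediators and bounded confounding, we give explicit estimators that reach any fixed accuracy with a sample size polynomial in $d$, provided the mediator mechanism is known or accurately estimated (Theorem 3.2).
3. For identical components and $\kappa\le\log d$, these estimators are minimax up to constants (Theorem 3.3). Estimators of the form (2) need exponentially many observations (Theorem 3.4).
4. For identical components, we locate the passage from polynomial to exponential sample size as the confounding bound grows (Theorem 3.5).

We know of no earlier front-door guarantee that is polynomial in $d$ in this setting without an outcome model.

Section 2 constructs the estimators, Section 3 states the results, and Section 4 works out examples. Proofs are in Appendices A and B.

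## 2 METHODOLOGY

### 2.1 PARALLEL MEDIATORS

Subscripts index components and superscripts index observations. Let $X=(X_1,\dots,X_d)$ and $W=(W_1,\dots,W_d)$, with $K(dw\mid x)=\prod_jK_j(dw_j\mid x_j)$.

Fix a *benchmark* law $\pi=\bigotimes_j\pi_j$, such as the design of the factorial experiment that one would like to run. The actual law of $X$ need not be a product. Let $\nu=\bigotimes_j\nu_j$ be the law of $W$ when $X\sim\pi$, and put

$$c_j(x_j,w_j)=\frac{dK_j(\cdot\mid x_j)}{d\nu_j}(w_j).$$

Then $\lambda(w,x',x)=\prod_jc_j(x_j,w_j)/c_j(x'_j,w_j)$. Each factor may be well behaved while the product has exponentially large variance.

We estimate $\theta$ in the norm $\|\cdot\|$ of $L_2(\pi)$. We also estimate the average effect

$$\tau=\int h(x_1)\,\theta(x)\,\pi(dx),\qquad |h|\le1.$$

For $h=1$, this is the mean outcome of the benchmark experiment. If $\pi_1$ is uniform on $\{\pm1\}$ and $h(x_1)=x_1$, then $2\tau$ is the average causal effect of $X_1$ with the other components randomized. Write $q(w_1)=\int h(x_1)c_1(x_1,w_1)\pi_1(dx_1)$, so that $|q|\le1$ and $\tau=\int qg\,d\nu$.

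### 2.2 EXTRAPOLATED WEIGHTS

Let $\widehat c_j$ estimate $c_j$. Let $\rho\in(0,1)$ bound the maximal correlation of each pair, that is, the largest correlation between a function of $X_j$ and a function of $W_j$ when $X_j\sim\pi_j$. For complex $\zeta$, set

$$m(\zeta)=\frac{\rho-\zeta}{1-\rho\zeta},\qquad u=\frac\zeta\rho,\qquad t=\frac{m(\zeta)}\rho,$$

and

$$\widehat\omega_\zeta(x',w)=\prod_j\Big\{t+\frac{1-t}{\widehat c_j(x'_j,w_j)}\Big\},\qquad
\widehat\lambda_\zeta(w,x',x)=\widehat\omega_\zeta(x',w)\prod_j\big\{1-u+u\,\widehat c_j(x_j,w_j)\big\}.$$

At $\zeta=0$ the weight is $1$, and at $\zeta=\rho$ it is the plug-in density ratio. We extrapolate from $0$ to $\rho$ with a few derivatives. For $H(\zeta)=\sum_kH_k\zeta^k$, define

$$\mathcal L_N[H]=\sum_{k=0}^{N-1}(\rho^k-\rho^{2N-k})H_k.$$

The estimator of the response function is

$$\widehat\theta_N(x)=\frac1n\sum_{i=1}^nY^i\,\mathcal L_N\big[\widehat\lambda_\zeta(W^i,X^i,x)\big].\tag{3}$$

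Each weight takes $O(dN^2)$ arithmetic operations and may be negative.

### 2.3 AVERAGE EFFECTS

Define $\widehat q$ as $q$, with $\widehat c_1$ in place of $c_1$. For the scalar target, an extra factor lowers the bias:

$$\widehat\tau_N=\frac1n\sum_{i=1}^nY^i\,\widehat q(W^i_1)\,\mathcal L_N\big[\{1-m(\zeta)^2\}\,\widehat\omega_\zeta(X^i,W^i)\big].\tag{4}$$

Both (3) and (4) are clipped to $[-1,1]$.

## 3 THEORETICAL RESULTS

### 3.1 ASSUMPTIONS

**Assumption 1 (Sampling).** $(X^i,W^i,Y^i)_{i\le n}$ are i.i.d. from a front-door model.

Positivity is imposed on each mediator separately.

**Assumption 2 (Parallel mediators).** The mechanism factorizes as in Section 2.1, with $\delta\le c_j\le1/\delta$ for some $\delta>0$. Every pair has maximal correlation at most $\rho\in(0,1)$.

The next assumption takes the place of an outcome model.

**Assumption 3 (Bounded confounding).** Given $Z=z$, the treatment has a density $a_z$ with respect to $\pi$, and $\mathbb E\|a_Z\|^2\le B$.

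A randomized experiment with design $\pi$ has $B=1$. The assumption holds if $a_z\le B$. It also holds if $X\sim\pi$ and $Z$ takes at most $B$ values, because then $\mathbb P(Z=z)a_z\le1$. It allows $a_z$ to vanish and $Z$ to have any dimension. A confounder that shifts every component by a fixed amount, however, typically has $B$ exponential in $d$.

**Assumption 4 (Pilot estimators).** The $\widehat c_j$ are independent of the sample and take values in $[\delta,1/\delta]$.

Write $\eta_j=\|\widehat c_j-c_j\|_{L_2(\pi_j\otimes\nu_j)}$ and $\eta=\sum_j\eta_j$. For a known mechanism, $\eta=0$.

### 3.2 MAIN RESULTS

The first result uses only Definition 1.1. Fix a law $P$ for $(X,W)$, with marginals $P_X$ and $P_W$. We call $\theta$ *identified at $P$* within a class of models if any two members with $(X,W)\sim P$ and the same law of $(X,W,Y)$ have the same $\theta$, $P_X$-almost everywhere.

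**Theorem 3.1 (Identification).**

(a) Among all front-door models, $\theta$ is identified at $P$ if and only if $P_X\otimes P_W\ll P$.

(b) Among front-door models in which $X$ has a conditional density given $Z$, with respect to some $\sigma$-finite measure, $\theta$ is identified at $P$ if and only if

$$P(A\times A')>0\quad\text{whenever}\quad P_X(A)P_W(A')>0.\tag{5}$$

Part (a) is the familiar positivity requirement and is included for comparison. Section 4.2 gives a law that satisfies (5) and is singular with respect to $P_X\otimes P_W$.

**Theorem 3.2 (Upper bounds).** Under Assumptions 1–4, there is $C=C(\delta,\rho)$ such that, for all $n,d,N\ge1$ and conditionally on the pilots,

$$\big(\mathbb E\|\widehat\theta_N-\theta\|^2\big)^{1/2}\le\sqrt B\,\big(\rho^N+C\eta+v_N\big),\tag{6}$$

$$\big(\mathbb E|\widehat\tau_N-\tau|^2\big)^{1/2}\le\sqrt B\,\Big(\frac{C\rho^N}{\sqrt N}+C\eta+v_N\Big),\tag{7}$$

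where $v_N=C^N(1+d/N)^{(N-1)/2}n^{-1/2}$.

Remark B.3 extends (6) to known linear Gaussian mechanisms.

The remaining results concern the *homogeneous case*. All components share one pair $(\pi_1,K_1)$ that satisfies Assumption 2 and has maximal correlation exactly $\rho$. This pair is otherwise arbitrary. We fix $h$ with $\int q^2d\nu>0$, since otherwise $\tau=0$.

Let $\mathcal M_d(B)$ be the class of models with this mechanism that satisfy Assumption 3. Let $\mathcal R_\theta$ and $\mathcal R_\tau$ be the minimax root mean squared errors over $\mathcal M_d(B)$ from $n$ i.i.d. observations. The infimum is over all estimators, which may use the mechanism. Constants below may depend on $(\pi_1,K_1,h)$.

**Theorem 3.3 (Minimax rates).** Consider the homogeneous case and fix $B>1$. Let $\kappa=\min\{k\ge1:(d/k)^k\ge n\}$. For all large $d$, uniformly over $n$ with $\kappa\le\log d$,

$$\mathcal R_\theta\asymp\rho^\kappa,\qquad \mathcal R_\tau\asymp\frac{\rho^\kappa}{\sqrt\kappa},$$

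with constants that also depend on $B$. Moreover:

(a) The lower bound for $\theta$ already holds for randomized experiments with design $\pi$.

(b) The rates are attained by (3) and (4). This remains true for pilots that satisfy Assumption 4 and $\max_j(\mathbb E\eta_j^2)^{1/2}\le C_0n^{-s}$ for some $s>0$. The constants then also depend on $C_0$ and $s$.

For instance, if $n=\lceil d^a\rceil$ with a fixed non-integer $a>0$, then $\kappa=\lceil a\rceil$ for large $d$. Bounded confounding thus costs only a constant factor for the response function. It costs far more for the average effect, which a randomized experiment estimates with error $n^{-1/2}$.

Better density estimators or classifiers cannot bring (2) near these rates.

**Theorem 3.4 (Nonnegative weights).** Consider the homogeneous case and fix $B>1$. There is $c>0$, depending also on $B$, such that for every large $d$ some model in $\mathcal M_d(B)$ has the following property. For $n\le e^{cd}$, every estimator of the form (2) satisfies $\mathbb E\|\widehat\theta-\theta\|\ge c$.

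This includes the estimator built from the true $\lambda$. Finally, we let the confounding bound vary.

**Theorem 3.5 (Sample complexity).** Consider the homogeneous case. Let $n^*$ be the least $n$ with $\mathcal R_\theta\le\epsilon$. There is $\epsilon_0>0$ such that, uniformly over $B\ge2$, $0<\epsilon\le\epsilon_0$ and $d\ge I:=\log(B/\epsilon)$,

$$\log n^*\asymp I\log\frac{ed}I.$$

The same holds for $\mathcal R_\tau$.

Taking $I=d$ shows that, with unrestricted confounding, every estimator needs exponentially many observations.

## 4 EXAMPLES

### 4.1 BINARY COMPONENTS

Let $X\sim\pi$ be uniform on $\{\pm1\}^d$, and obtain $W$ by flipping each component independently with probability $(1-\rho)/2$. Then $c_j=1+\rho x_jw_j$, and with exact pilots

$$\widehat\lambda_\zeta(w,x',x)=\prod_j\frac{(1+\zeta x_jw_j)(1-\zeta x'_jw_j)}{1-\rho\zeta}.$$

Averaged over $x\sim\pi$, the density ratio $\lambda$ has second moment $\{(1+\rho^2)/(1-\rho^2)\}^d$. The extrapolated weight with $N=2$ is

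$$1-\rho^4+(\rho-\rho^3)\sum_j(x_jw_j-x'_jw_j+\rho).$$

Its second moment is $(1-\rho^4)^2+(\rho-\rho^3)^2(2-\rho^2)d$, and its bias is at most $\sqrt B\rho^2$.

For $\rho=0.3$ and $d=500$, the second moment falls from more than $10^{39}$ to less than $73$. The bias is at most $0.09\sqrt B$, whatever the interactions in the outcome.

### 4.2 CONTINUOUS TREATMENT

Let $X$ be uniform on $[0,1]$. Obtain $W$ by flipping each binary digit of $X$ independently with probability $(1-\rho)/2$, where $0<\rho<1$.

The digits of $X$ and $W$ agree with limiting frequency $(1+\rho)/2$ under $P$, and with frequency $1/2$ under $P_X\otimes P_W$. Hence $K(\cdot\mid x)$ and $K(\cdot\mid x')$ are mutually singular for almost every pair, and $\lambda$ does not exist.

Nevertheless, (5) holds. Let $A$ and $A'$ have positive measure. By Lebesgue's density theorem, they fill more than two thirds of two dyadic intervals $J$ and $J'$ of equal length. The event $\{X\in J,\,W\in J'\}$ has positive probability. Given this event, $X$ is uniform on $J$ and $W$ is uniform on $J'$, so $A\times A'$ has conditional probability at least $1/3$.

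By Theorem 3.1(b), $\theta$ is therefore identified among models in which $X$ has a density given $Z$.

## 5 CONCLUSION

Density ratios are needed neither for identification nor for optimal estimation in the front-door models studied here. For homogeneous parallel mediators and bounded confounding, each further factor of about $d$ in the sample size multiplies the minimax error by about $\rho$, as long as $\kappa\le\log d$.

The estimation results use the product form of the mediator mechanism and a known $\rho$. They do not cover a scalar treatment that is nearly revealed by many mediators. Adaptation to $\rho$, and estimation under (5) alone, are left open.

---

# Supplementary Material

## A IDENTIFICATION

Using a regular conditional law of $Z$ given $X$, define $\mu(x,w)=\mathbb E[b_Z(w)\mid X=x]$ for every $(x,w)$. Since $W$ and $Z$ are independent given $X$, this is a version of $\mathbb E[Y\mid X=x,W=w]$. Also,

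$$g(w)=\int\mu(x,w)P_X(dx),\qquad\int\theta\,dP_X=\int\mu\,d(P_X\otimes P_W).\tag{8}$$

### A.1 PROOF OF THEOREM 3.1

*Sufficiency.* Take two models with the same observed law, and mark the second with a tilde. Then $\mu=\tilde\mu$ $P$-almost everywhere, and $K=\tilde K$ $P_X$-almost everywhere.

It suffices to show that $\{\mu\ne\tilde\mu\}$ is null for $P_X\otimes P_W$. Indeed, (1) and (8) then give

$$\int|\theta-\tilde\theta|\,dP_X\le\int|g-\tilde g|\,dP_W=0.$$

In (a), the required statement is immediate.

In (b), Bayes' formula gives $Z$ a conditional density $\ell_x(z)$ with respect to $P_Z$. We set $\ell_x=1$ on the exceptional null set of $x$. Thus

$$\mu(x,w)=\int\ell_x(z)\,b_z(w)\,P_Z(dz).$$

The maps $x\mapsto\ell_x$ and $w\mapsto b_\cdot(w)$ are measurable into the separable metric spaces $L_1(P_Z)$ and $\{b\in L_1(P_Z):|b|\le1\}$. The pairing $(\ell,b)\mapsto\int\ell b\,dP_Z$ is jointly continuous on their product, by the triangle inequality and dominated convergence.

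Apply this to both models. Then $\{\mu\ne\tilde\mu\}$ is the preimage of an open subset of a product of two separable metric spaces, under a map that acts separately on $x$ and $w$. It is therefore a countable union of measurable rectangles. Each rectangle is $P$-null, hence null for $P_X\otimes P_W$ by (5).

*Necessity.* Let $Y\in\{\pm1\}$. By (8), it suffices to find a model with $\mu=0$ $P$-almost everywhere and $\int\mu\,d(P_X\otimes P_W)>0$. Such a model has the same observed law as the one with $b=0$, but a different $\theta$.

For (a), take a $P$-null set $D$ of positive product measure, $Z=X$ and $b_z(w)=\mathbb I_D(z,w)$.

For (b), take a rectangle that violates (5). Let $Z\in\{\pm1\}$ have $\mathbb E[Z\mid X]=\mathbb I_A(X)/2$, and let $b_z(w)=z\,\mathbb I_{A'}(w)$. Then $\mu=\mathbb I_{A\times A'}/2$. Since $Z$ is binary, $X$ has a conditional density with respect to $P_X$. □

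## B PROOFS OF THE RISK BOUNDS

The constants $c,C>0$ may change from line to line. The map $m$ preserves the unit disc and the unit circle, and satisfies $m\circ m=\mathrm{id}$. Let $\sigma$ be the uniform probability measure on the circle.

**Lemma B.1.** Let $H$ be analytic near the closed unit disc, with values in a Hilbert space. Then

$$H(\rho)-\mathcal L_N[H]=\rho^N\int H(m(r))\,m(r)^{-N}\sigma(dr).$$

Consequently, $\|H(\rho)-\mathcal L_N[H]\|\le\rho^N\sup_{|\zeta|\le1}\|H\|$ and $\|\mathcal L_N[H]\|\le2\sup_{|\zeta|\le1}\|H\|$.

*Proof.* For every integer $l$, $\int m^l\,d\sigma=\rho^{|l|}$. This is the mean value property for $l\ge0$, and it follows by conjugation for $l<0$. For $H=\zeta^k$, the right side is thus $\rho^{N+|k-N|}$, which equals the left side. Sum the Taylor series. □

**Lemma B.2** [Szehr and Zarouf, 2021, Lemma 1]. For $\rho\in(0,1)$ and $N\ge1$, every Taylor coefficient of $(1-r^2)m(r)^N$ has modulus at most $C(\rho)/\sqrt N$.

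### B.1 PROOF OF THEOREM 3.2

Clipping reduces the error and bounds it by $2$. We may therefore assume $\eta\le1$ and bound the bias and standard deviation of the unclipped estimators.

*Step 1: a bounded analytic function.* Let $T_t:L_2(\pi)\to L_2(\nu)$ be the integral operator with kernel $\prod_j(1-t+tc_j)$, and let $T'_t$ be its transpose.

The $j$th factor of $T_t$ fixes constants. It maps mean-zero functions to mean-zero functions, with norm at most $|t|\rho$. Hence $T_t$ and $T'_t$ are contractions for complex $|t|\le1/\rho$.

Suppose first that $\widehat c_j=c_j$. Since $c_j\{t+(1-t)/c_j\}=1-t+tc_j$, conditioning on $Z$ gives

$$H(\zeta):=\mathbb E[Y\widehat\lambda_\zeta(W,X,\cdot)]=T'_u\,\mathbb E[\,b_Z\cdot T_ta_Z\,].\tag{9}$$

For $|\zeta|\le1$ we have $|u|,|t|\le1/\rho$. As $|b_Z|\le1$, it follows that

$$\|H(\zeta)\|\le\mathbb E\|a_Z\|\le\sqrt B.$$

At $\zeta=\rho$ we have $u=1$, $t=0$ and $T_0a_Z=1$, so $H(\rho)=T'_1g=\theta$. By Lemma B.1, the bias of $\widehat\theta_N$ is at most $\sqrt B\rho^N$.

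*Step 2: the average effect.* Keep the pilots exact, and define the polynomial

$$F(r)=\int q\,\mathbb E[b_Z\cdot T_{r/\rho}\,a_Z]\,d\nu=\sum_kF_kr^k.$$

Then $F(0)=\tau$ and $\mathbb E[Yq(W_1)\widehat\omega_\zeta(X,W)]=F(m(\zeta))$.

Write $f=\sum_{S\subseteq\{1,\dots,d\}}f_S$ for the orthogonal Hoeffding decomposition under a product measure. The operator $T_t$ maps $f_S$ to $t^{|S|}T_1f_S$. The function $T_1f_S$ lies in the $S$-component of $L_2(\nu)$ and has norm at most $\rho^{|S|}\|f_S\|$. By Cauchy–Schwarz,

$$\sum_k|F_k|\le\mathbb E\sum_S\|(qb_Z)_S\|_{L_2(\nu)}\,\|(a_Z)_S\|\le\sqrt B.$$

Apply Lemma B.1 to $\{1-m(\zeta)^2\}F(m(\zeta))$, whose value at $\rho$ is $\tau$. This gives

$$\tau-\mathbb E\widehat\tau_N=\rho^N\sum_kF_k\int(1-r^2)r^km(r)^{-N}\sigma(dr).$$

The conjugate of the last integral is minus the coefficient of $r^{k+2}$ in $(1-r^2)m(r)^N$. Lemma B.2 bounds the bias by $C\sqrt B\rho^N/\sqrt N$.

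*Step 3: estimated pilots.* For general $\widehat c_j$, formula (9) holds with the $j$th kernels replaced by $c_j\{t+(1-t)/\widehat c_j\}$ and $1-u+u\widehat c_j$.

For $|\zeta|\le1$, each factor changes by at most $C\eta_j$ in Hilbert–Schmidt norm. Each tensor product therefore changes by at most $\prod_j(1+C\eta_j)-1\le C'\eta$ in operator norm. Thus $H$ changes by at most $C\sqrt B\eta$, uniformly on the disc.

The same holds for $F\circ m$, because $\|\widehat q-q\|_{L_2(\nu)}\le\eta_1$. By Lemma B.1, both biases increase by at most $C\sqrt B\eta$.

*Step 4: variance.* Let $Q$ be the law $\pi(dx')K(dw\mid x')\pi(dx)$. Write $\widehat\lambda_\zeta=\prod_j(1+e_j)$, where $e_j$ involves only the $j$th components. The $e_j$ are independent under $Q$.

For $|\zeta|\le1$, both $|u|$ and $|1-t|$ are at most $2|\zeta|/\rho$, so $|e_j|\le C|\zeta|$. With exact pilots $\mathbb E_Qe_j=0$, and in general $|\mathbb E_Qe_j|\le C\eta_j$. Expanding the fourth power,

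$$\mathbb E_Q|1+e_j|^4\le1+C\eta_j+C|\zeta|^2,\qquad\text{so}\qquad\|\widehat\lambda_\zeta\|_{L_4(Q)}\le e^{C+Cd|\zeta|^2}.$$

Apply Cauchy's estimate on the circle $|\zeta|=(1+d/N)^{-1/2}$, where $d|\zeta|^2\le N$. The $k$th Taylor coefficient has $L_4(Q)$ norm at most $e^{CN}(1+d/N)^{k/2}$. Hence $\Lambda=\mathcal L_N[\widehat\lambda_\zeta]$ satisfies

$$\|\Lambda\|_{L_4(Q)}\le C^N(1+d/N)^{(N-1)/2}.$$

The treatment has density $\bar a=\mathbb Ea_Z$, and $\|\bar a\|\le\sqrt B$. The integrated variance of (3) is therefore at most

$$n^{-1}\mathbb E_Q[\bar a(x')\Lambda^2]\le n^{-1}\sqrt B\,\|\Lambda\|^2_{L_4(Q)}\le Bv_N^2.$$

The same argument applies to (4). Omit the factors that contain $u$, and use $|\widehat q|\le1/\delta$ and $|1-m^2|\le2$. □

**Remark B.3 (Gaussian mediators).** Replace the bounds on $c_j$ by the assumption that, under the benchmark, $(X_j,W_j)$ is standard bivariate normal with known correlation $r_j\in[0,\rho]$. In canonical coordinates, this covers any known linear mechanism on $\mathbb R^d$ with nondegenerate Gaussian noise and a nondegenerate Gaussian benchmark.

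Let $M_r$ be the density of a standard normal pair with correlation $r$, relative to the product of its marginals. For small $\zeta$, use in (3) the weight

$$\widehat\lambda_\zeta=\prod_j\frac{M_{ur_j}(x_j,w_j)\,M_{tr_j}(x'_j,w_j)}{M_{r_j}(x'_j,w_j)}.$$

Then (6) holds with $\eta=0$ and $C=C(\rho)$.

For the bias, Mehler's formula shows that the kernel $M_{tr_j}$ multiplies the $l$th Hermite polynomial by $(tr_j)^l$. These multipliers define contractions $T_t$ that are analytic in $|t|<1/\rho$. So the right side of (9) is analytic and bounded by $\sqrt B$ on the open disc, and it equals the left side for small real $\zeta$. Apply Lemma B.1 to $H(s\zeta)$ and let $s\uparrow1$.

For the variance, take $|\zeta|\le\zeta_0(\rho)$ with $\zeta_0$ small. The $j$th factor has mean one, and its logarithm has modulus at most $C|\zeta|(1+x_j^2+x_j'^2+w_j^2)$. Hence $\|e_j\|_{L_4(Q)}\le C|\zeta|$ and $\mathbb E_Q|1+e_j|^4\le1+C|\zeta|^2$. Step 4 applies with the radius multiplied by $\zeta_0$.

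### B.2 PROOF OF THEOREM 3.3

Put $D_k=(d/k)^k$. For large $d$ and $1\le k\le2\log d$,

$$D_{k+1}/D_k\ge\frac d{e(k+1)}\ge\sqrt d.\tag{10}$$

**Upper bounds.** Take $N=\max(1,\kappa-k_0)$, with $k_0$ a large constant integer. If $\kappa\le k_0$, the trivial error bound $2$ suffices.

Otherwise $n>D_{\kappa-1}$, and (10) gives

$$v_N^2\le C^ND_N/D_{\kappa-1}\le C^{\log d}\,d^{-(k_0-1)/2},$$

where $C$ does not depend on $k_0$. Since $\rho^{2\kappa}/\kappa\ge d^{-1-2\log(1/\rho)}$, a large $k_0$ makes $v_N\le\rho^\kappa/\sqrt\kappa$.

For the pilots in (b), also take $k_0\ge2+4/s$. As $n\ge d^{(\kappa-1)/2}$, for large $d$ we have

$$(\mathbb E\eta^2)^{1/2}\le C_0\,dn^{-s}\le C_0\,d^{-s\kappa/4}\le C_0\,\rho^\kappa/\sqrt\kappa.$$

Theorem 3.2 now gives both upper bounds.

**Tools for the lower bounds.** The operator with kernel $c_1$ is Hilbert–Schmidt. It thus has singular functions $\phi$ and $\psi$, with mean zero and variance one, such that

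$$\int c_1(x,w)\phi(x)\pi_1(dx)=\rho\psi(w),\qquad\int c_1(x,w)\psi(w)\nu_1(dw)=\rho\phi(x).$$

These identities give $|\phi|,|\psi|\le M:=1/(\rho\delta)$.

All models below have $X\sim\pi$ and $Y\in\{\pm1\}$. For two such models with regressions $\mu$ and $\tilde\mu$, the Kullback–Leibler divergence between the samples is at most

$$n\,\mathbb E\big[(\mu-\tilde\mu)^2/(1-\tilde\mu^2)\big].\tag{11}$$

If (11) is at most $1/2$, then so is the total variation distance, by Pinsker's inequality. Compare any such model in $\mathcal M_d(B)$ with the one obtained by setting $b=0$. Le Cam's two-point bound [Tsybakov, 2009, Chapter 2] gives

$$n\,\mathbb E[\mu(X,W)^2]\le\tfrac12\quad\Longrightarrow\quad\mathcal R_\tau\ge|\tau|/4.\tag{12}$$

**Lower bound for $\theta$.** Let $Z$ be constant. Let $S$ range over the $J=\binom d\kappa\ge n$ subsets of size $\kappa$. Put $\psi_S=\prod_{j\in S}\psi(w_j)$ and $\phi_S=\prod_{j\in S}\phi(x_j)$. Both families are orthonormal, and $\langle\theta,\phi_S\rangle=\rho^\kappa\langle g,\psi_S\rangle$.

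For independent uniform signs $\varepsilon_S$, let $G=J^{-1/2}\sum_S\varepsilon_S\psi_S$. With $\alpha=1/20$, let $b=g$ be $\alpha G$ clipped to $[-1/2,1/2]$.

A uniform $\kappa$-subset contains $l$ given elements with probability at most $(\kappa/d)^l$, and $1\le\int\psi^4d\nu_1\le M^2$. Hence, for large $d$,

$$\mathbb E\!\int G^4d\nu\le\frac3{J^2}\sum_{S,S'}\Big(\int\psi^4d\nu_1\Big)^{|S\cap S'|}\le3\Big(1+\frac{M^2\kappa}d\Big)^\kappa\le6.$$

Since $|g-\alpha G|\le2\alpha^2G^2$, we obtain

$$\big(\mathbb E\|g-\alpha G\|^2_{L_2(\nu)}\big)^{1/2}\le5\alpha^2=\alpha/4.$$

Flipping $\varepsilon_S$ changes $g$ by at most $2\alpha|\psi_S|/\sqrt J$, so (11) is at most $16\alpha^2/3<1/2$. Any estimator of $\alpha\varepsilon_S/\sqrt J$ therefore has squared error at least $\alpha^2/(2J)$, averaged over the signs.

Apply this to $\rho^{-\kappa}\langle\widehat\theta,\phi_S\rangle$ and sum over $S$. The inequalities of Minkowski and Bessel give

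$$\alpha/2\le\rho^{-\kappa}\big(\mathbb E\|\widehat\theta-\theta\|^2\big)^{1/2}+\alpha/4.$$

Thus $\mathcal R_\theta\ge\rho^\kappa/80$, and (a) follows as well.

**Lower bound for $\tau$.** We construct a regression that nearly vanishes on typical observed pairs, but not on independent pairs.

Let $U(x)$ and $V(w)$ be the projections of $d^{-1/2}(\phi(x_j))_j$ and $d^{-1/2}(\psi(w_j))_j$ onto the Euclidean unit ball. Put $R=\langle U(x),V(w)\rangle\in[-1,1]$. With bars denoting averages over $j$,

$$|R|\le|\overline{\phi\psi}|,\qquad|R-\rho|\le|\overline{\phi\psi}-\rho|+|\overline{\phi^2}-1|+|\overline{\psi^2}-1|.$$

Let $P$ be the law of $(X,W)$. Hoeffding's inequality gives, for $y>0$,

$$P(|R-\rho|>y)\le6e^{-cdy^2},\qquad(\pi\otimes\nu)(|R|>y)\le2e^{-cdy^2}.\tag{13}$$

Take an even $N$ with $2\le N\le2\log d$. Write $m(r)^N=\sum_kf_kr^k$ and $A=\sum_k|f_k|\ge1$. On the unit circle, $m^N$ has modulus one and derivative at most $CN$ in modulus. By Cauchy–Schwarz and Parseval,

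$$A^2\le\sum_k\frac1{1+k^2/N^2}\;\sum_k\Big(1+\frac{k^2}{N^2}\Big)f_k^2\le CN.$$

Define vectors in the unit ball of $\ell_2$ by

$$\Phi(x)=\bigoplus_k\sqrt{|f_k|/A}\;U(x)^{\otimes k},\qquad\Psi(w)=\bigoplus_k\operatorname{sgn}(f_k)\sqrt{|f_k|/A}\;V(w)^{\otimes k}.$$

Then $\langle\Phi,\Psi\rangle=m(R)^N/A\in[0,1]$.

Let $\Gamma$ be the law of a standard Gaussian sequence $z$. Interpret $\langle z,\Phi\rangle$ and $\langle z,\Psi\rangle$ as almost surely convergent series, set to zero where they diverge. With $\beta=(B-1)/(B+1)$, give $(Z,X)$ the density

$$1+\beta\sin\langle z,\Phi(x)\rangle$$

with respect to $\Gamma\otimes\pi$. By symmetry, $X\sim\pi$. Also $a_z\le(1+\beta)/(1-\beta)=B$, so Assumption 3 holds.

Set $b_z(w)=q(w_1)\sin\langle z,\Psi(w)\rangle$. The Gaussian characteristic function gives

$$\mu(x,w)=\beta\,q(w_1)\,e^{-(|\Phi|^2+|\Psi|^2)/2}\sinh\{m(R)^N/A\}.\tag{14}$$

In particular, $|\mu|\le2m(R)^N\le2\{|R-\rho|/(1-\rho)\}^N$. Integrating the first tail bound in (13) yields

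$$\mathbb E[\mu(X,W)^2]\le(CN/d)^N=C^N/D_N.\tag{15}$$

On the event $|R|\le\rho/(2N)$, we have $m(R)^N\ge\rho^N\{1-1/(2N)\}^N\ge\rho^N/2$. By (13), the complement of this event has $\pi\otimes\nu$-probability at most $\frac12\int q^2d\nu$ for large $d$. Since $q\mu\ge0$, equations (8) and (14) give

$$\tau=\int q\mu\,d(\pi\otimes\nu)\ge\frac{\beta\rho^N}{4eA}\int q^2d\nu\ge\frac{c\rho^N}{\sqrt N}.\tag{16}$$

Finally, let $N$ be the even member of $\{\kappa+k_0,\kappa+k_0+1\}$. By (10) and (15),

$$n\,\mathbb E\mu^2\le C^ND_\kappa/D_N\le C^{2\log d}\,d^{-k_0/2}.$$

This is at most $1/2$ for a large constant $k_0$ and large $d$. Now (12) and (16) give $\mathcal R_\tau\ge c\rho^\kappa/\sqrt\kappa$. □

### B.3 PROOF OF THEOREM 3.4

Use the model (14) with $N=2$. By (16), $\tau\ge c_0$ for a constant $c_0>0$. Also $|\mu|\le C(R-\rho)^2$.

By (13) and a union bound, the event $\max_i|\mu(X^i,W^i)|\le c_0/2$ has probability at least $1/2$ when $n\le e^{cd}$, with $c$ small and $d$ large.

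Condition on the treatments, the mediators and the auxiliary randomness. The conditional mean of (2) is $\sum_ip_i(x)\mu(X^i,W^i)$. On the above event, it has modulus at most $c_0/2$ for every $x$. Jensen's inequality then gives

$$\mathbb E\|\widehat\theta-\theta\|\ge\mathbb E\Big|\int h\,\widehat\theta\,d\pi-\tau\Big|\ge c_0/4.\qquad\square$$

### B.4 PROOF OF THEOREM 3.5

Since $\mathcal R_\tau\le\mathcal R_\theta$, it suffices to prove the upper bound for $\theta$ and the lower bound for $\tau$. Choosing $\epsilon_0$ small makes $I$ as large as needed.

**Upper bound.** Take exact pilots and

$$N=\Big\lceil\frac{\log(2\sqrt B/\epsilon)}{\log(1/\rho)}\Big\rceil\le CI.$$

By (6), the error is at most $\epsilon$ once $n\ge4B\epsilon^{-2}C^{2N}(1+d/N)^N$. The function $N\mapsto N\log(1+d/N)$ is increasing, so $\log n^*\le CI\log(ed/I)$.

**Lower bound.** Put $k=\lfloor I/4\rfloor$ and $r_0=\rho/M^2\in(0,1)$.

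*Step 1: a bounded function without low-degree terms.* Give $\{\pm1\}^k$ the product law with coordinate means $r_0$. The set $E=\{y:\sum_jy_j\le0\}$ has probability at most $e^{-kr_0^2/2}$.

By hypercontractivity, polynomials $f$ of degree less than $N$ satisfy $\|f\|_2\le C(r_0)^N\|f\|_1$ [O'Donnell, 2014, Chapter 10]. For $N=\lfloor ck\rfloor\ge2$, with $c$ small and $k$ large, it follows that

$$|\mathbb E[f\,\mathbb I_E]|\le e^{-kr_0^2/4}\,C(r_0)^N\|f\|_1\le\tfrac14\|f\|_1.$$

By Hahn–Banach, there is $G_0$ with $|G_0|\le1/4$ such that $G=\frac45(\mathbb I_E-G_0)$ is orthogonal to all these polynomials. Averaging over permutations, we may take $G$ symmetric.

Extend $G$ multilinearly to $[-1,1]^k$. Then $|G|\le1$. The value $G(0)$ is the uniform average over the cube, so $G(0)\ge\frac45(\frac12-\frac14)=\frac15$. Its orthonormal expansion has the form

$$G(y)=\sum_{l=N}^k\gamma_l\sum_{|S|=l}\ \prod_{j\in S}\frac{y_j-r_0}{\sqrt{1-r_0^2}},\qquad\sum_l\binom kl\gamma_l^2\le1.\tag{17}$$

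*Step 2: the model.* Let $p=21\epsilon/\int q^2d\nu$, which is at most $1$ for small $\epsilon_0$. With probability $1-p$, the confounder takes an inactive value, for which $a_z=1$ and $b_z=0$.

With probability $p$, it consists of a uniform $k$-subset $\mathcal S$ of $\{2,\dots,d\}$ and independent uniform signs $(z_j)_{j\in\mathcal S}$. In that case, set

$$a_z(x)=\prod_{j\in\mathcal S}\Big(1+\frac{z_j\phi(x_j)}M\Big),\qquad b_z(w)=q(w_1)\,G\Big(\big(z_j\psi(w_j)/M\big)_{j\in\mathcal S}\Big).$$

Then $X\sim\pi$. For small $\epsilon_0$ and $B\ge2$,

$$\mathbb E\|a_Z\|^2\le1+p2^k\le1+p\sqrt{B/\epsilon}\le B.$$

By multilinearity, $g=p\,G(0)\,q$. Hence $\tau\ge21\epsilon/5>4\epsilon$.

*Step 3: the observed signal.* Given $X=x$ and $\mathcal S$, the signs are independent with means $\phi(x_j)/M$. Put $\xi_j=\phi(x_j)\psi(w_j)/M^2$. Multilinearity gives

$$\mu(x,w)=p\,q(w_1)\,\mathbb E_{\mathcal S}\big[G((\xi_j)_{j\in\mathcal S})\big].$$

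Under the observed law, the $\xi_j$ are independent, with mean $r_0$ and variance at most $1-r_0^2$. A fixed $l$-subset of $\{2,\dots,d\}$ lies in $\mathcal S$ with probability $\binom kl/\binom{d-1}l\le\{k/(d-1)\}^l$. Therefore (17) yields

$$\mathbb E\mu^2\le\sum_{l=N}^k\gamma_l^2\,\frac{\binom kl^2}{\binom{d-1}l}\le\Big(\frac k{d-1}\Big)^N\le\Big(\frac I{2d}\Big)^N.$$

By (12), $\mathcal R_\tau>\epsilon$ whenever $n\le\frac12(2d/I)^N$. Since $N\ge2$ and $N\ge cI$,

$$\log n^*\ge(N-1)\log\frac{2d}I\ge cI\log\frac{ed}I.\qquad\square$$
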